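# A Short Proof of the Rates for Robust Transition Matrix Estimation in Heavy-tailed Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition matrix of a high dimensional elliptical vector autoregressive (VAR) process can be estimated from quantiles, without moment assumptions. Qiu, Xu, Han, Liu and Caffo gave rates of convergence for such an estimator. The difficult step is to control a U-statistic of dependent observations. In this paper, we give a short proof of their main theorem that imports no concentration inequality. We regroup the U-statistic into a single bounded sum, and bound its moment generating function by expanding a product. The argument needs no blocking, coupling or separate bias estimate. It retains the tuning parameter and the dependence on the mixing coefficients, and improves two constants. We also make the requirement of a large sample explicit, and show that this requirement must account for serial dependence.

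## 1. Introduction

Vector autoregressions are a standard model for financial and macroeconomic series, which are often both high dimensional and heavy-tailed. We consider a stationary series in $\mathbb R^d$ satisfying

$$\boldsymbol X_t=\mathbf A\boldsymbol X_{t-1}+\boldsymbol E_t,$$

and the problem of estimating $\mathbf A$ from $T$ observations.

For Gaussian processes, a sparse $\mathbf A$ can be estimated by penalized regression (Basu & Michailidis, 2015) or by a Dantzig-type linear program (Han & Liu, 2013; Han et al., 2015). Qiu et al. (2015a) extended the second method to elliptical processes, replacing covariances by quantile-based scatter matrices. Related matrices appear in Qiu et al. (2015b). The main result of Qiu et al. (2015a), their Theorem 5.3, gives rates governed by $\sqrt{(1+2\Theta)\log d/T}$, where $\Theta$ is a sum of $\phi$-mixing coefficients. Their development passes through the joint law of the entire path and a concentration lemma for the scatter matrices. We know of no later proof. The supplement containing their proofs was not available to us, so we compare with the published tools for the concentration step.

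These tools are of two kinds. The first is the bounded difference inequality for dependent variables (Kontorovich & Ramanan, 2008; Mohri & Rostamizadeh, 2010). It centers a U-statistic at its mean, so the bias needs a second argument, such as that of Yoshihara (1976). Its exponent also contains $(1+2\Theta)^2$, so a direct application loses a factor $\sqrt{1+2\Theta}$ in the rate. The second kind is specific to U-statistics. Han (2018) builds on a Bernstein inequality for geometrically mixing sequences, and Duchemin et al. (2020) use the splitting of uniformly ergodic Markov chains. Both require assumptions that the theorem does not make.

In this paper, we prove the theorem from first principles. We write the centered U-statistic as a sum of adapted variables $Z_t\in[-1,1]$, and expand $\prod_t(1+aZ_t)$ according to the two largest indices in each monomial. The mixing condition turns this identity into a linear recursion. Solving it gives the fluctuation and the bias together, with the required power of $1+2\Theta$. The remaining steps are short, and use ellipticity only at two consecutive times.

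Several ingredients have precedents. Integrating out one argument of a kernel goes back to Hoeffding (1948), and Han (2018) does so in time order for dependent data. Comparing an exponential with a product is classical (Azuma, 1967; McLeish, 1974). For ordinary sums, sub-Gaussian bounds with variance factor linear in $\Theta$ were obtained from moment inequalities by Rio (2000) and Dedecker & Prieur (2005). Our analysis of the linear program follows Cai et al. (2011) and Han et al. (2015), with the usual cone argument written coordinatewise. What we add is the regrouping and the recursion, which make the whole proof elementary.

## 2. Background

This section fixes notation and recalls the two notions on which the estimator rests.

### 2.1. Notation

For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms, and $\mathbf e_j$ is the $j$-th coordinate vector. For a matrix, put $\|\mathbf M\|_{\max}=\max_{j,k}|M_{jk}|$ and $\|\mathbf M\|_\infty=\max_j\sum_k|M_{jk}|$. We use the convention $0^0=0$. Stationarity means strict stationarity. We assume $d\ge3$, since the probability bounds below are otherwise vacuous.

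### 2.2. Elliptical Distribution

**Definition 2.1** (Fang et al., 1990). Let $\mathbf S\in\mathbb R^{p\times p}$ be positive definite. We write $\boldsymbol V\sim\mathrm{EC}_p(\mathbf 0,\mathbf S,\xi)$ if $\boldsymbol V$ has the law of $\xi\mathbf S^{1/2}\boldsymbol U$, where $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^p$ and independent of $\xi\ge0$.

### 2.3. Robust Scales

Let $\tilde Y$ be an independent copy of a real random variable $Y$, and let $F$ be the distribution function of $|Y-\tilde Y|$. Given $Y_1,\dots,Y_n$, let $\hat F$ be the empirical distribution function of $\{|Y_u-Y_t|\}_{1\le u\le t\le n}$. The population and sample scales (Rousseeuw & Croux, 1993) are

$$\sigma^{\mathrm Q}(Y)=\inf\{y:F(y)\ge1/4\},\qquad \hat\sigma^{\mathrm Q}(\{Y_t\}_{t=1}^n)=\inf\{y:\hat F(y)\ge1/4\}.$$

We include the pairs $u=t$, as Qiu et al. (2015a) do. The proofs also apply if these pairs are omitted.

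## 3. Model

We work under the model of Qiu et al. (2015a).

**Definition 3.1.** A stationary process $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ is an *elliptical VAR process* if $\boldsymbol X_{t+1}=\mathbf A\boldsymbol X_t+\boldsymbol E_{t+1}$ and each vector $(\boldsymbol X_t^\top,\boldsymbol E_{t+1}^\top)^\top$ is absolutely continuous with law $\mathrm{EC}_{2d}(\mathbf 0,\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Psi),\xi)$. Here $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ are positive definite, and $\xi>0$ almost surely.

The quantile-based scatter matrices $\mathbf R$ and $\mathbf R_1$, denoted there by $\mathbf R^{\mathrm Q}$ and $\mathbf R_1^{\mathrm Q}$, have entries

$$
\begin{aligned}
R_{jj}&=\sigma^{\mathrm Q}(X_{1j})^2,\\
R_{jk}&=\tfrac14\big[\sigma^{\mathrm Q}(X_{1j}+X_{1k})^2-\sigma^{\mathrm Q}(X_{1j}-X_{1k})^2\big]\quad(j\ne k),\\
(R_1)_{jk}&=\tfrac14\big[\sigma^{\mathrm Q}(X_{1j}+X_{2k})^2-\sigma^{\mathrm Q}(X_{1j}-X_{2k})^2\big].
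\end{aligned}\tag{3.1}
$$

Let $\bar\sigma$ be the largest scale appearing in (3.1). In their notation, $\bar\sigma=\max(\sigma^{\mathrm Q}_{\max},\tau^{\mathrm Q}_{\max})$.

**Lemma 3.2.** *For an elliptical VAR process, $\mathbf R_1=\mathbf R\mathbf A^\top$, and $\sigma^{\mathrm Q}(X_{1j})\le\bar\sigma/\sqrt2$ for every $j$.*

The first assertion is the quantile Yule–Walker equation of Qiu et al. (2015a). Both assertions hold because the squared scale is a quadratic form. All proofs are given in the supplementary material at the end of this paper.

## 4. Method

This section describes the estimator. It is computed from the scalar series

$$X_{tj},\qquad X_{tj}\pm X_{tk}\ \ (j<k),\qquad X_{tj}\pm X_{t+1,k}\ \ (\text{all }j,k).\tag{4.1}$$

There are $d+d(d-1)+2d^2=3d^2$ such series. The data $\boldsymbol X_1,\dots,\boldsymbol X_T$ give $T$ observations of the first two types and $T-1$ of the third.

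Define $\hat{\mathbf R}$ and $\hat{\mathbf R}_1$ by replacing each scale in (3.1) with the sample scale of the corresponding series. Negating a series does not change its scale, so $\mathbf R$ and $\hat{\mathbf R}$ are symmetric. The estimator is any solution

$$\hat{\mathbf A}\in\operatorname*{argmin}_{\mathbf M\in\mathbb R^{d\times d}}\sum_{j,k}|M_{jk}|\quad\text{subject to}\quad\|\hat{\mathbf R}\mathbf M^\top-\hat{\mathbf R}_1\|_{\max}\le\lambda.\tag{4.2}$$

## 5. Theoretical Properties

We now state the assumptions, two lemmas and the main theorem. Serial dependence is measured as follows.

**Definition 5.1.** For a stationary process $\{Y_t\}_{t\in\mathbb Z}$, let $\phi(n)$ be the supremum of $|\mathbb P(C\mid B)-\mathbb P(C)|$ over $C\in\sigma(Y_t:t\ge n)$ and $B\in\sigma(Y_t:t\le0)$ with $\mathbb P(B)>0$.

Let $\Phi(n)$ be the largest value of $\phi(n)$ among the series (4.1), and put $\Theta(T)=\sum_{n=1}^T\Phi(n)$. The identifiability assumption is that of Qiu et al. (2015a).

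**Condition 1.** There are constants $\kappa,\eta>0$ such that, for each series $\{Y_t\}$ in (4.1), the distribution function $F$ of $|Y_1-\tilde Y_1|$ satisfies $F'(y)\ge\eta$ whenever $|y-\sigma^{\mathrm Q}(Y_1)|\le\kappa$.

The first lemma is the only concentration inequality we need.

**Lemma 5.2.** *Let $\{Y_t\}$ be a real stationary process, let $n\ge2$, and suppose $\sum_{k=1}^n\phi(k)\le\Theta$. For a Borel function $h:\mathbb R^2\to[0,1]$, put*

$$U=\binom n2^{-1}\sum_{1\le u<t\le n}h(Y_u,Y_t),\qquad\theta=\mathbb Eh(Y_1,\tilde Y_1).$$

*Then, for every $x>0$ and either choice of sign,*

$$\mathbb P\left(\pm(U-\theta)\ge4\sqrt{\frac{(1+2\Theta)x}{n}}+\frac{4\Theta}{n}\right)\le e^{-x}.$$

To state the rates, define

$$\delta=\sqrt{\frac{16(1+2\Theta(T))\log d}{T}}+\frac{8\Theta(T)}{T},\qquad r_{\max}(T)=\max\left\{\frac{2\delta^2}{\eta^2},\ \frac{4\bar\sigma\delta}{\eta}\right\}.$$

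We call $T$ *large enough* when

$$\delta\le\eta\kappa/10.\tag{5.1}$$

Applying Lemma 5.2 twice to each series in (4.1) gives the next result.

**Lemma 5.3.** *Consider an elliptical VAR process satisfying Condition 1. For $T$ large enough, with probability at least $1-6/d^2$,*

$$\|\hat{\mathbf R}-\mathbf R\|_{\max}\le r_{\max}(T)\quad\text{and}\quad\|\hat{\mathbf R}_1-\mathbf R_1\|_{\max}\le r_{\max}(T).$$

For $\alpha\in[0,1)$ and $s,M_T>0$, let

$$\mathcal M(\alpha,s,M_T)=\Big\{\mathbf M\in\mathbb R^{d\times d}:\ \max_j\sum_k|M_{jk}|^\alpha\le s,\ \ \|\mathbf M\|_\infty\le M_T\Big\}.$$

**Theorem 5.4.** *Consider an elliptical VAR process satisfying Condition 1, with $\mathbf A\in\mathcal M(\alpha,s,M_T)$ and $\mathbf R$ non-singular. Take $\lambda=(1+M_T)r_{\max}(T)$. For $T$ large enough, with probability at least $1-6/d^2$, problem (4.2) has a solution, and every solution satisfies*

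$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\le2\|\mathbf R^{-1}\|_\infty(1+M_T)r_{\max}(T),\tag{5.2}$$

$$\|\hat{\mathbf A}-\mathbf A\|_\infty\le2s\big[2\|\mathbf R^{-1}\|_\infty(1+M_T)r_{\max}(T)\big]^{1-\alpha}.\tag{5.3}$$

This is Theorem 5.3 of Qiu et al. (2015a), with the same $\lambda$ and $r_{\max}(T)$. The failure probability improves from $8/d^2$ to $6/d^2$, and the factor $4s$ improves to $2s$. Their statement leaves two points unspecified, which the following remarks address.

**Remark 5.5.** The original writes $\|\mathbf A\|_1\le M_T$ and $\|\mathbf R^{-1}\|_1$ without defining this matrix norm. We read it as the maximum absolute row sum, since the row sum bound (5.3) is announced there as an $\ell_1$ rate. This reading also gives the class of Han et al. (2015), whose transition matrix is the transpose of ours. For the symmetric matrix $\mathbf R^{-1}$, row and column sums agree. The version with the entrywise $\ell_1$ norm follows from ours. If only the column sums of $\mathbf A$ are bounded by $M_T$, our theorem applies with $sM_T^{1-\alpha}$ in place of $M_T$.

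**Remark 5.6.** The original assumes $\log d/T\to0$ and does not say how large $T$ must be. If (5.1) fails, then $r_{\max}(T)>\kappa^2/50$. Hence (5.1) eventually holds whenever the rate $r_{\max}(T)$ tends to zero, even if $\Theta(T)$ is unbounded. It also eventually holds whenever $\Theta(T)$ is bounded and $\log d/T\to0$. The next proposition shows that a threshold ignoring $\Theta(T)$ would make the statement false.

**Proposition 5.7.** *There is a fixed $d$ and an elliptical VAR process satisfying Condition 1, with $\mathbf A\in\mathcal M(0,1,1)$ and $\mathbf R$ non-singular, that has the following property. For all but finitely many $T$, problem (4.2) with the prescribed $\lambda$ is infeasible with probability greater than $8/d^2$.*

The proof of Theorem 5.4 does not use this proposition.

## 6. Conclusion

We gave a self-contained proof of the rates for the quantile-based transition matrix estimator. It has three parts. (i) The squared scale is a quadratic form, which gives the Yule–Walker equation. (ii) One product expansion controls the empirical distribution of pairwise distances. (iii) One scalar inequality converts the entrywise error into the row sum error. The second part applies to every bounded kernel and does not use the autoregressive structure.

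## Supplementary Material

### A.1. Proof of Lemma 3.2

Put $\boldsymbol V=(\boldsymbol X_1^\top,\boldsymbol E_2^\top)^\top$ and $\mathbf S=\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Psi)$. By rotation invariance of $\boldsymbol U$, the variable $\mathbf v^\top\boldsymbol V$ has the law of $(\mathbf v^\top\mathbf S\mathbf v)^{1/2}\xi U_1$. Hence

$$\sigma^{\mathrm Q}(\mathbf v^\top\boldsymbol V)^2=m\,\mathbf v^\top\mathbf S\mathbf v,\qquad m=\sigma^{\mathrm Q}(\xi U_1)^2.$$

The variables $X_{1j}$ and $X_{2k}$ correspond to $\mathbf v=(\mathbf e_j,\mathbf 0)$ and $\mathbf v=(\mathbf A^\top\mathbf e_k,\mathbf e_k)$. Polarization gives $\mathbf R=m\boldsymbol\Sigma$ and $\mathbf R_1=m\boldsymbol\Sigma\mathbf A^\top$. Stationarity and the parallelogram law give

$$4\sigma^{\mathrm Q}(X_{1j})^2=\sigma^{\mathrm Q}(X_{1j}+X_{2j})^2+\sigma^{\mathrm Q}(X_{1j}-X_{2j})^2\le2\bar\sigma^2.\qquad\square$$

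### A.2. Proof of Lemma 5.2

Write $\mathbb E_i$ for conditional expectation given $\{Y_t\}_{t\le i}$, and put $g(y)=\mathbb Eh(y,Y_1)$. For $u\le i<t$, almost surely,

$$|\mathbb E_ih(Y_u,Y_t)-g(Y_u)|\le\phi(t-i),\qquad|\mathbb E_ig(Y_t)-\theta|\le\phi(t-i).\tag{A.1}$$

To see this, let $\mu$ be the law of $Y_t$ and $\nu$ its regular conditional law given the past up to time $i$. For a Borel set $C$, Definition 5.1 forces the events $\{\pm(\nu(C)-\mu(C))>\phi(t-i)\}$ to be null. So almost surely $|\nu(C)-\mu(C)|\le\phi(t-i)$ on a countable generating algebra, and hence on all Borel sets by the monotone class theorem. Integrating over the level sets of $h(Y_u,\cdot)$ and $g$ gives (A.1).

*Step 1: regrouping.* Split $h(Y_u,Y_t)-\theta$ into $h(Y_u,Y_t)-g(Y_u)$ and $g(Y_u)-\theta$. Assign the first part to time $t$ and the second to time $u$. That is, define

$$Z_t=\frac1{n-1}\left\{\sum_{u=1}^{t-1}\big[h(Y_u,Y_t)-g(Y_u)\big]+(n-t)\big[g(Y_t)-\theta\big]\right\}.$$

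Then $Z_t$ is a function of $Y_1,\dots,Y_t$, and

$$|Z_t|\le1,\qquad\sum_{t=1}^nZ_t=\frac n2(U-\theta),\qquad\sum_{t=i+1}^n|\mathbb E_iZ_t|\le2\Theta\quad(0\le i\le n).\tag{A.2}$$

Only the last claim needs an argument. Fix $u$ and put $v=\max(i,u)$. For $t>v$, conditioning first at time $v$ gives $|\mathbb E_i[h(Y_u,Y_t)-g(Y_u)]|\le\phi(t-v)$. These bounds sum over $t$ to at most $\Theta$, and there are $n-1$ values of $u$, each with weight $1/(n-1)$. The terms $g(Y_t)-\theta$ have weights at most one, so they contribute at most another $\Theta$.

*Step 2: expanding a product.* Put $a=\sqrt{x/(n(1+2\Theta))}$. If $a>1/2$, the deviation in the lemma exceeds one and there is nothing to prove. Otherwise let $P_0=1$ and $P_k=\prod_{t=1}^k(1+aZ_t)>0$. Grouping the monomials of degree at least two by their two largest indices $i<t$ gives

$$P_k=1+a\sum_{t=1}^kZ_t+a^2\sum_{i=1}^kP_{i-1}Z_i\sum_{t=i+1}^kZ_t.$$

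Take expectations, conditioning the $i$-th term of the last sum at time $i$. By (A.2),

$$\mathbb EP_k\le1+2a\Theta+2a^2\Theta\sum_{i=1}^k\mathbb EP_{i-1}.$$

Induction on $k$, summing a geometric series, yields $\mathbb EP_k\le(1+2a\Theta)(1+2a^2\Theta)^k$.

For $|z|\le1/2$ we have $e^z\le(1+z)e^{z^2}$, because $\log(1+z)-z+z^2$ vanishes at zero and has derivative $z(1+2z)/(1+z)$. Therefore

$$\mathbb E\exp\Big(a\sum_{t=1}^nZ_t\Big)\le e^{na^2}\,\mathbb EP_n\le e^{2a\Theta+na^2(1+2\Theta)}=e^{2a\Theta+x}.$$

By Markov's inequality, the event $\sum_tZ_t\ge2\Theta+2x/a$ has probability at most $e^{-x}$. By (A.2), this is the upper tail event in the lemma. Replacing $h$ by $1-h$ gives the lower tail. $\square$

### A.3. Proof of Lemma 5.3

Write $\Theta=\Theta(T)$ and $\varepsilon=5\delta/(2\eta)$, so that $\varepsilon\le\kappa/4$ by (5.1). Fix a series in (4.1), with $n\in\{T-1,T\}$ observations, scale $\sigma$ and sample scale $\hat\sigma$.

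Since $F$ vanishes on the negative axis, Condition 1 implies $\kappa\le\sigma$. It also gives $F(\sigma)=1/4$, $\eta\kappa\le1/4$, and

$$F(\sigma-\varepsilon)\le\tfrac14-\tfrac52\delta,\qquad F(\sigma+\varepsilon)\ge\tfrac14+\tfrac52\delta.\tag{A.3}$$

In particular $\delta\le1/40$, which forces $T\ge5$.

Let $U(y)$ be the U-statistic with kernel $h(z,z')=I(|z-z'|\le y)$, for which $\theta=F(y)$. Then $\hat F(y)=[(n-1)U(y)+2]/(n+1)$, so $|\hat F(y)-U(y)|\le2/T$. Apply Lemma 5.2 with $x=4\log d$ to the upper tail of $U(\sigma-\varepsilon)$ and the lower tail of $U(\sigma+\varepsilon)$. Outside an event of probability at most $2/d^4$, the corresponding one-sided deviations of $\hat F$ from $F$ are less than

$$8\sqrt{\frac{(1+2\Theta)\log d}{n}}+\frac{4\Theta}n+\frac2T\le10\sqrt{\frac{(1+2\Theta)\log d}{T}}+\frac{5\Theta}T\le\frac52\delta.$$

Here we used $n\ge4T/5$, $8\sqrt{5/4}<9$ and $2/T\le\sqrt{\log d/T}$. By (A.3), $\hat F(\sigma-\varepsilon)<1/4<\hat F(\sigma+\varepsilon)$. Thus $|\hat\sigma-\sigma|\le\varepsilon\le\sigma/4$, and

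$$|\hat\sigma^2-\sigma^2|\le\tfrac94\sigma\varepsilon.$$

With probability at least $1-6/d^2$, this holds for all $3d^2$ series. By Lemma 3.2, each diagonal entry of $\hat{\mathbf R}$ then has error at most $\frac9{4\sqrt2}\bar\sigma\varepsilon$. By (3.1), every other entry of $\hat{\mathbf R}$ and every entry of $\hat{\mathbf R}_1$ has error at most $\frac98\bar\sigma\varepsilon$. Both bounds are smaller than $\frac85\bar\sigma\varepsilon=4\bar\sigma\delta/\eta\le r_{\max}(T)$. $\square$

### A.4. Proof of Theorem 5.4

Work on the event of Lemma 5.3, and write $r=r_{\max}(T)$. Problem (4.2) separates over rows. Let $\mathbf a^\top$ be the $j$-th row of $\mathbf A$, and let $\mathbf b$ and $\hat{\mathbf b}$ be the $j$-th columns of $\mathbf R_1$ and $\hat{\mathbf R}_1$. Lemma 3.2 gives $\mathbf R\mathbf a=\mathbf b$, so

$$\|\hat{\mathbf R}\mathbf a-\hat{\mathbf b}\|_\infty\le r\|\mathbf a\|_1+r\le\lambda.$$

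Hence $\mathbf A$ is feasible and a solution exists. The $j$-th row $\hat{\mathbf a}^\top$ of any solution satisfies $\|\hat{\mathbf a}\|_1\le\|\mathbf a\|_1\le M_T$. The identity

$$\mathbf R(\hat{\mathbf a}-\mathbf a)=(\mathbf R-\hat{\mathbf R})\hat{\mathbf a}+(\hat{\mathbf R}\hat{\mathbf a}-\hat{\mathbf b})+(\hat{\mathbf b}-\mathbf b)$$

shows that $\|\mathbf R(\hat{\mathbf a}-\mathbf a)\|_\infty\le rM_T+\lambda+r=2\lambda$. Therefore $\|\hat{\mathbf a}-\mathbf a\|_\infty\le\gamma:=2\|\mathbf R^{-1}\|_\infty\lambda$, which is (5.2).

By the triangle inequality, $|\hat a_k-a_k|+|a_k|-|\hat a_k|$ is at most $2|a_k|$, and also at most $2|\hat a_k-a_k|\le2\gamma$. Summing over $k$ and using $\|\hat{\mathbf a}\|_1\le\|\mathbf a\|_1$ gives

$$\|\hat{\mathbf a}-\mathbf a\|_1\le2\sum_k\min(|a_k|,\gamma)\le2\gamma^{1-\alpha}\sum_k|a_k|^\alpha\le2s\gamma^{1-\alpha},$$

which is (5.3). $\square$

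### A.5. Proof of Proposition 5.7

Take independent $\boldsymbol G_1,\boldsymbol G_2,\boldsymbol G_3\sim N(\mathbf 0,\mathbf I_d)$, $J$ and $W$, where $J$ is uniform on $\{0,\dots,5\}$ and $\mathbb P(W>w)=1/w$ for $w\ge1$. Let $\ell$ be the periodic extension of $(1,2,3,1,3,2)$ to $\mathbb Z$. Each ordered pair of distinct labels occurs consecutively once per period. Set

$$\boldsymbol X_t=W\boldsymbol G_{\ell(t+J)}.$$

This process is stationary, and $(\boldsymbol X_t,\boldsymbol X_{t+1})$ is distributed as $W$ times an independent standard Gaussian vector. It is therefore an elliptical VAR process with $\mathbf A=\mathbf 0$, and $\mathbf R$ is a positive multiple of $\mathbf I_d$.

Only two distribution functions $F$ occur in Condition 1. Neither depends on $d$, and both have a positive continuous density on $(0,\infty)$. So Condition 1 holds, with $\kappa$, $\eta$ and $\bar\sigma$ independent of $d$. Since $\Theta(T)\le T$, we have $\lambda\le C\log d$ for an absolute constant $C\ge1$.

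A sample with at most three distinct values has $\hat F(0)\ge1/4$ once $n\ge9$, so its scale is zero. For $T\ge10$, it follows that $\hat{\mathbf R}=\mathbf 0$ and that $\{X_{t1}+X_{t+1,1}\}$ has sample scale zero.

The series $\{X_{t1}-X_{t+1,1}\}$ cycles through the six almost surely distinct values $W(G_{p1}-G_{q1})$, $p\ne q$. Write their smallest gap as $W\Delta$. Then $\Delta$ is independent of $W$, and $c=\mathbb P(\Delta\ge1)$ is a positive absolute constant. For this series $\hat F(0)\to1/6$, so its sample scale is at least $W\Delta$ for all $T$ beyond a fixed threshold. Consequently $|(\hat R_1)_{11}|\ge W^2\Delta^2/4$.

Since $\hat{\mathbf R}=\mathbf 0$, problem (4.2) is infeasible whenever $W^2\Delta^2/4>C\log d$. This event has probability at least $c/(2\sqrt{C\log d})$, which exceeds $8/d^2$ for a sufficiently large fixed $d$. $\square$
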